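# Scatter functionals under pairwise independence: the maximal breakdown point

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how robust a scatter functional can be if it must be diagonal whenever the components are *pairwise* independent. When this is required only under mutual independence, functionals based on differences reach a breakdown point of 50%. Under pairwise independence, we find the highest total variation breakdown point at every distribution on $\mathbb R^q$ that has a density. A single affine equivariant and weakly continuous functional attains it at all these distributions. At the normal model the optimum is positive for every $q$ and equals $(2+o(1))\log q/q$ as $q\to\infty$. The construction rests on a version of the Darmois–Skitovich theorem for pairwise independent variables, in which a bound on the kurtosis replaces normality. It is an existence proof and does not provide an algorithm.

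*Key words:* Breakdown point, Darmois–Skitovich theorem, independence property, scatter matrix.

## 1 Introduction

In this paper we study how far the independence property of a scatter functional can be strengthened without giving up robustness. A functional has this property if it is diagonal at every random vector with mutually independent components. Any uniquely defined scatter functional acquires it when applied to differences of observations (Oja et al. 2006). The M-functionals obtained in this way have a breakdown point that vanishes as the dimension grows (Dümbgen and Tyler 2005). Roelant, Van Aelst and Croux (2009) removed this drawback with their multivariate generalized S-estimators (GS), which reach 50% in every dimension.

The covariance matrix does not need mutual independence. It is diagonal as soon as

$$X_i \text{ and } X_j \text{ are independent for all } i\ne j. \tag{1}$$

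Within the independent component model the two notions agree (Comon 1994), but in general they differ. The argument for differences uses invariance under coordinatewise sign changes, which (1) does not provide. We ask whether some other construction can combine (1) with the breakdown point of the GS-estimators.

In high dimensions it cannot. The best breakdown point at the $q$-variate normal model is asymptotically $2\log q/q$. This value is attained by a weakly continuous functional, so requirement (1) limits robustness without excluding it.

The closest earlier work is that of Nordhausen and Tyler (2015), who compare several independence properties. They conjecture that only the covariance matrix has a zero entry whenever *one* pair of components is independent, the other components being arbitrary. Our property lies between that one and the usual one, and we do not address their conjecture. Virta (2018) shows that two further properties of the covariance matrix, additivity and equivariance under singular maps, are incompatible with weak continuity. We know of no earlier breakdown bound under (1), and of no earlier robust scatter functional that respects (1) for $q\ge3$.

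Several tools are borrowed. Repairing approximate pairwise independence by mixing is an idea of Alon et al. (2003), who use it for binary variables. Our tail recursion is modelled on those of Lancaster (1960) and Fernique (1970), and one step uses a regression identity in the manner of Stein (1986).

Section 2 gives the definitions. Section 3 studies vectors that satisfy (1) in two coordinate systems. The maximal breakdown point is derived in Section 4 and evaluated at the normal model in Section 5. Section 6 concludes, and the Appendix contains the proofs.

## 2 Definitions

Let $q\ge2$ and let $PDS(q)$ be the set of positive definite symmetric $q\times q$ matrices. If $X\sim P$, we write $BP$ for the law of $BX$, and $X'$ for an independent copy of $X$. Put $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. Our functionals are defined on

$$\mathcal P=\{P:\ \Pr(b^T(X-X')=0)<1/4\ \text{ for all } b\neq0\}.$$

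This corresponds to Condition 3 of Roelant et al. (2009) for the 50% breakdown GS-functional. The class $\mathcal P$ is affine invariant. It is weakly open, by the portmanteau theorem and compactness of the unit sphere.

We call $P$ *smooth* if it gives no mass to hyperplanes. If $P$ is smooth and $d_{TV}(P,Q)<1/2$, the atoms of each projection of $Q$ have total mass below $1/2$, so $Q\in\mathcal P$.

**Definition 1** *A scatter functional is a map $V:\mathcal P\to PDS(q)$ with $V(AX+c)=AV(X)A^T$ for all nonsingular $A$ and all $c$. It has the pairwise independence property if $V(X)$ is diagonal whenever $X$ satisfies (1).*

The breakdown point $\varepsilon^*(V,P)$ at a smooth $P$ is the supremum of all $\varepsilon<1/2$ for which $\{V(Q):d_{TV}(P,Q)\le\varepsilon\}$ lies in a compact subset of $PDS(q)$. This is the population analogue of the replacement breakdown point, and $1/2$ is the usual limit for equivariant functionals. Allowing only $Q=(1-\varepsilon)P+\varepsilon H$ gives the gross-error breakdown point, which is at least as large.

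We will need a benchmark. With $\rho(u)=u^2/(1+u^2)$, define the GS-scale $s_P(b)$ by

$$E\,\rho\big(b^T(X-X')/s_P(b)\big)=3/4,\qquad s_P(0)=0.$$

Let $\Sigma_0(P)$ be the inverse of the covariance matrix of the uniform distribution on $\{b:s_P(b)\le1\}$. This combines the scale of Croux et al. (1994) with the projection approach of Maronna et al. (1992).

**Proposition 1** *$\Sigma_0$ is a weakly continuous scatter functional. It is diagonal under mutual independence, and $\varepsilon^*(\Sigma_0,P)=1/2$ at every smooth $P$.*

## 3 Pairwise independence in two coordinate systems

If both $X$ and $AX$ satisfy (1), then $V(X)$ and $AV(X)A^T$ must both be diagonal, which constrains the diagonal entries. Under mutual independence, the variables that $A$ mixes are normal (Darmois 1953, Skitovich 1953). Under (1) they need not be. For example, let $X$ be uniform on the eight vectors in $\{-1,1\}^4$ whose entries have product $-1$, and let

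$$A=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.$$

Then $X$ satisfies (1) and $AX$ has the same law as $X$. The next theorem, which assumes no moments, describes what remains true. By kurtosis we mean the standardized fourth moment.

**Theorem 1** *Let $X$ have non-constant components, let $A$ be nonsingular, and suppose that $X$ and $Y=AX$ satisfy (1). Let $S$ be the set of $j$ for which column $j$ of $A$ has at least two nonzero entries. After reordering the components of $Y$, the following hold.*

*(i) $Y_j$ is a multiple of $X_j$ for $j\notin S$, and $Y_S=A_{SS}X_S$. Every column of $A_{SS}$ and of $A_{SS}^{-1}$ has at least two nonzero entries.*

*(ii) For $j\in S$, the variables $X_j$ and $Y_j$ have finite moments of all orders and kurtosis at most $8q^3$.*

The bound does not depend on $A$. In particular, it does not deteriorate when $A$ approaches the identity.

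## 4 Maximal breakdown point

Define

$$\delta(P)=\inf d_{TV}(BP,Q), \tag{2}$$

where the infimum is over all *singular* $q\times q$ matrices $B$ with nonzero rows and all laws $Q$ that satisfy (1). Thus $\delta(P)$ is the contamination needed to make $q$ linearly dependent projections pairwise independent. Below 50%, this is the only obstacle to robustness.

**Theorem 2** *(i) If $P$ has a density, then every scatter functional $V$ with the pairwise independence property satisfies*

$$\varepsilon^*(V,P)\le\min\{1/2,\delta(P)\}.$$

*(ii) There is a weakly continuous scatter functional $V_*$ with the pairwise independence property such that*

$$\varepsilon^*(V_*,P)\ge\min\{1/2,\delta(P)\}$$

*for every smooth $P$. At normal distributions, $V_*$ equals the covariance matrix.*

Part (i) requires no continuity of $V$. Since $\mathcal P$ is weakly open, $V_*$ evaluated at the empirical distribution is strongly consistent at every $P\in\mathcal P$.

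## 5 The normal model

For $0<r<1/(q-1)$, let $R_r=(1+r)I_q-r\mathbf 1\mathbf 1^T$. This correlation matrix has off-diagonal entries $-r$, and it becomes singular as $r\uparrow1/(q-1)$.

**Theorem 3** *There are absolute constants $C$ and $q_0$ with the following property. For $q\ge q_0$ and $0<r<1/(q-1)$, some distribution*

$$Q=(1-\varepsilon)N(0,R_r)+\varepsilon H,\qquad \varepsilon\le\frac{2\log q+C\sqrt{\log q}}{q},$$

*has pairwise independent components, a density, and finite moments of all orders.*

Suppose that the breakdown point of $V$ at the normal model exceeds this bound. By equivariance, $\lambda^{-1}R_r\le V(Q)\le\lambda R_r$ for some $\lambda$ that does not depend on $r$. Hence the correlation matrix of $V(Q)$ can be arbitrarily close to singular, although all pairs of components are independent.

Theorem 3 is asymptotically best possible, even if mass may be removed as well as added.

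**Theorem 4** *Let $\varepsilon_q$ be the largest breakdown point at $N(0,I_q)$ of a scatter functional with the pairwise independence property. Then $\varepsilon_q\ge1/(2\pi(q-1))$ for all $q\ge2$, and*

$$\lim_{q\to\infty}\frac{q\,\varepsilon_q}{\log q}=2 .$$

*Both statements also hold for the supremum of the gross-error breakdown points.*

The logarithm has a simple origin. Outliers whose coordinates are independent with density close to $\varphi(x)(1\pm x/t)$, with a common random sign, cancel the correlation $-r$ when their mass is about $rt^2$. This expression is nonnegative only for $|x|\le t$. The coordinates beyond $t$ can be repaired cheaply when a typical observation has none of them, which leads to $t^2\approx2\log q$.

## 6 Conclusion

The dimension-free breakdown point of difference-based scatter estimators depends on asking for diagonality under mutual independence only. Under pairwise independence the optimum is $\min\{1/2,\delta(P)\}$ at every $P$ with a density, and it is asymptotically $2\log q/q$ at the normal model. Our results concern functionals, and we make no claim about the computation or the efficiency of $V_*$. Finding a practical estimator with the same breakdown point remains open, as does the exact value of $\varepsilon_q$ for fixed $q\ge3$.

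## A Appendix

**Proof of Proposition 1.** For $P\in\mathcal P$ and $b\ne0$, the function $s\mapsto E\rho(b^T(X-X')/s)$ decreases strictly from a value above $3/4$ to $0$. So $s_P(b)$ is well defined and jointly continuous in $(P,b)$. Also $s_{AX+c}(b)=s_X(A^Tb)$. This gives continuity and equivariance of $\Sigma_0$. Under mutual independence, $s_P$ is invariant under coordinatewise sign changes, so $\Sigma_0$ is diagonal.

For smooth $P$, compactness of the sphere and tightness give

$$m(h):=\sup_{\|b\|=1,\ c}P(|b^Tx-c|\le h)\to0\qquad(h\to0). \tag{A.1}$$

Let $d_{TV}(P,Q)\le\varepsilon<1/2$ and $\|b\|=1$. Then

$$\rho(h/s)\{1-\varepsilon^2-2m(h)\}\le E_Q\,\rho\big(b^T(X-X')/s\big)\le1-(1-\varepsilon)^2+E_P\,\rho(\|X-X'\|/s).$$

The left side exceeds $3/4$ for suitable small $h$ and $s$, and the right side is below $3/4$ for large $s$. Hence $s_Q(b)$ is uniformly bounded away from $0$ and $\infty$. □

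**Lemma 1** *Let $X$ satisfy (1), and choose $K$ with $\sum_k\Pr(|X_k|>K)\le1/2$. Then for all $j$ and $t$,*

$$\Pr(|X_j|>t,\ |X_k|\le K\text{ for all }k\ne j)\ge\tfrac12\Pr(|X_j|>t).$$

*If the components are non-constant, no nontrivial linear combination of them is constant.*

**Proof of Lemma 1.** The inequality follows from the union bound and (1). If $\sum c_jX_j$ is constant, the inequality shows that each $X_j$ with $c_j\ne0$ is bounded. Then $\sum_{c_j\neq0} c_j^2\operatorname{Var}X_j=0$, so $c=0$. □

**Proof of Theorem 1.** By Lemma 1 the $Y_i$ are non-constant, so the roles of $X$ and $Y$ are symmetric. The vector $Ae_j$ is a multiple of $e_i$ if and only if $A^{-1}e_i$ is a multiple of $e_j$. We may therefore reorder $Y$ so that $Ae_j=a_je_j$ for $j\notin S$, and so that $A^{-1}$ defines the same set $S$. Then $Y_S=A_{SS}X_S$ with $A_{SS}$ nonsingular. Assume that $S$ is not empty.

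*Moments.* Let $T(t)$ be the largest of the probabilities $\Pr(|X_j|>t)$ and $\Pr(|Y_j|>t)$ over $j\in S$, and let $\bar T(t)$ be the largest over all $j$. For $j\in S$ there are $i\in S$ and $i'\ne i$ with $a_{ij}a_{i'j}\ne0$. For some $c\in(0,1)$ and all large $t$, the event in Lemma 1 implies $|Y_i|>ct$ and $|Y_{i'}|>ct$. These two variables are independent, and the same argument applies to $A^{-1}$. Hence

$$T(t)\le2\,\bar T(ct)\,T(ct)\quad\text{for large }t.$$

Since $\bar T(t)\to0$, for every $m$ we have $t^mT(t)\le(ct)^mT(ct)$ for large $t$. So $t^mT(t)$ is bounded, and $X_S$ and $Y_S$ have all moments. From now on we center them.

*Block structure.* For $j\notin S$ write $Y_j=a_jX_j+W$. Here $W$ is a linear combination of $X_S$, and hence also of $Y_S$. By (1),

$$E[W\arctan(a_jX_j)]=0=E[W\arctan(a_jX_j+W)].$$

Since $\arctan$ is strictly increasing, $W=0$ almost surely. By Lemma 1 its coefficients vanish. Thus $A$ is block diagonal, which proves (i).

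*Kurtosis.* Let $x_j,y_j$ $(j\in S)$ be the standardized variables. They are related by an orthogonal matrix. Let $\kappa$ be their largest kurtosis, attained without loss of generality at $x=x_j$. Choose $y=\pm y_i$ with $a=E[xy]\ge q^{-1/2}$. By (i), $a<1$. With $\sigma=(1-a^2)^{1/2}$,

$$y=ax+\sigma w,\qquad x=ay+\sigma w',\qquad E[w\mid x]=E[w'\mid y]=0. \tag{A.2}$$

Here $w$ is a combination of the $x_k$ $(k\ne j)$ with a unit coefficient vector, and $w'$ is such a combination of the $y_k$ $(k\neq i)$. Computing $E[xy^3]$ from each of the two equations gives

$$a\,Ey^4=a^3Ex^4+3a\sigma^2E[x^2w^2]+\sigma^3E[xw^3].$$

Add the identity with $x$ and $y$ interchanged, and divide by $a\sigma^2$:

$$Ex^4+Ey^4=3E[x^2w^2+y^2w'^2]+\frac\sigma aE[xw^3+yw'^3].$$

From $w^2\le\sum_{k\ne j}x_k^2$ and (1) we get $E[x^2w^2]\le q$ and $Ew^4\le q\kappa+q^2$. By Cauchy–Schwarz, $|E[xw^3]|\le q(\kappa+q)^{1/2}$. The same bounds hold for $y$ and $w'$. Therefore

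$$\kappa\le6q+2q^{3/2}(\kappa+q)^{1/2}\le6q+2q^3+\tfrac12(\kappa+q),$$

so $\kappa\le13q+4q^3\le8q^3$. □

For the next lemma, fix probability measures $\mu_1,\dots,\mu_q$ on $\mathbb R$. Let $M_i$ and $M_{ij}$ denote the marginals of a finite measure $M$ on $\mathbb R^q$. Call $M_{ij}$ *additive* if it has the form $\alpha\otimes\mu_j+\mu_i\otimes\beta$ with finite signed measures $\alpha,\beta$. For a finite measure $D$ in coordinates $(i,j)$, the measure

$$D\otimes\bigotimes_{k\ne i,j}\mu_k \tag{A.3}$$

has $(i,j)$-marginal $D$, and all its other bivariate marginals are additive.

**Lemma 2** *Let $M$ have mass $1+\omega$ with $0<\omega<1$. Suppose that all $M_{ij}$ are additive and that $M_i\ge\mu_i$ for all $i$. Put $\nu_i=(M_i-\mu_i)/\omega$. Then $Q=(1-\omega)M+\omega^2\bigotimes_i\nu_i$ is a probability measure satisfying (1).*

**Proof of Lemma 2.** An additive measure is determined by its marginals, so $M_{ij}=(1-\omega)\mu_i\otimes\mu_j+\omega\nu_i\otimes\mu_j+\omega\mu_i\otimes\nu_j$. Hence

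$$Q_{ij}=\{(1-\omega)\mu_i+\omega\nu_i\}\otimes\{(1-\omega)\mu_j+\omega\nu_j\}.\qquad\square$$

**Proof of Theorem 2(i).** Let $\delta(P)<\varepsilon<1/2$. There are $B$ and $Q$ as in (2) with $Q=BP'+H$, where $H\ge0$ and $P'\le P$ has mass greater than $1-\varepsilon$. Let $\mu_i=Q_i$.

No two rows of $B$ are proportional. Otherwise $\mu_i\otimes\mu_j$ would dominate a nonzero atomless measure on a line $x_j=cx_i$ with $c\neq0$, whereas its restriction to such a line is purely atomic.

Take nonsingular $B_n\to B$ and put $M^n=B_nP'+H$. Each pair of rows of $B$ has rank two and $P'$ has a density. So $M^n_{ij}\to\mu_i\otimes\mu_j$ in total variation, by $L^1$-continuity of linear changes of variables.

Fix a small $\eta>0$, and let $F_{ij}$ be the positive set in a Hahn decomposition of $M^n_{ij}-(1+\eta)\mu_i\otimes\mu_j$. Then $M^n_{ij}(F_{ij})\to0$. Restrict $M^n$ to the points with $(x_i,x_j)\notin F_{ij}$ for all $i<j$, and call the result $M'$. The measures $D_{ij}=(1+\eta)\mu_i\otimes\mu_j-M'_{ij}$ are nonnegative and have mass $\eta+o(1)$.

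Adding the corresponding measures (A.3) to $M'$ gives a measure to which Lemma 2 applies, with $\omega\le q^2\eta$ for large $n$. We obtain a law $Q_n\ge(1-\omega)M'$ that satisfies (1). If $\eta$ is small enough, $d_{TV}(B_n^{-1}Q_n,P)\le\varepsilon$ for large $n$.

Suppose that $\lambda^{-1}I\le V(B_n^{-1}Q_n)\le\lambda I$ for all these $n$. Then

$$\lambda^{-1}B_nB_n^T\le V(Q_n)\le\lambda B_nB_n^T. \tag{A.4}$$

The first inequality keeps the diagonal entries of $V(Q_n)$ away from zero. The second forces its smallest eigenvalue to zero. This is impossible for diagonal matrices. □

**Lemma 3** *Let the orthogonal group act continuously by isometries on a pseudometric space $(\mathcal E,d)$, and orthogonally on a Euclidean space. Let $F$ be a continuous equivariant map from a nonempty closed invariant set $\mathcal C\subset\mathcal E$ into that space. Then $F$ has a continuous equivariant extension $G$ to $\mathcal E$ with the following property: if $\|G(x_n)\|\to\infty$, there are $c_n\in\mathcal C$ with $d(x_n,c_n)\to0$ and $\|F(c_n)\|\to\infty$.*

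**Proof of Lemma 3.** Let $\tilde F$ be a Tietze extension of $F$, and put

$$\Delta(x)=\inf_{c\in\mathcal C}\{d(x,c)+\|\tilde F(x)-F(c)\|\},\qquad G_0=\frac{\tilde F}{1+\Delta\|\tilde F\|}.$$

Then $G_0$ is a continuous extension, and its Haar average $G(x)=\int O^{-1}G_0(Ox)\,dO$ is a continuous equivariant one. If $\|G(x_n)\|\to\infty$, then $\|G_0(O_nx_n)\|\to\infty$ for some $O_n$. Since $\|G_0\|\le\min(\|\tilde F\|,1/\Delta)$, the required points exist for the sequence $O_nx_n$. Apply $O_n^{-1}$ to them. □

We now introduce three terms.

- A *frame* of $P\in\mathcal P$ is a nonsingular matrix $B$ with unit rows such that $BP$ satisfies (1).
- Row $j$ of a frame $B$ is a *shared direction* of $P$ if, for some frame $B'$, column $j$ of $B'B^{-1}$ has at least two nonzero entries.
- A sequence $P_n$ is *$\varepsilon$-close* to $P$ if, after translating the $P_n$, there are couplings $X_n\sim P_n$, $Z\sim P$ and numbers $\eta_n\to0$ such that $\Omega_n=\{\|X_n-Z\|\le\eta_n\}$ satisfies $\liminf\Pr(\Omega_n)\ge1-\varepsilon$.

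**Lemma 4** *Let $P$ be smooth, let $\varepsilon<\min\{1/2,\delta(P)\}$, and let $P_n\in\mathcal P$ be $\varepsilon$-close to $P$.*

*(a) Every limit point of a sequence of frames $B_n$ of $P_n$ is nonsingular.*

*(b) If $b_n$ is a shared direction of $P_n$, then $\log\operatorname{Var}(b_n^TX_n)$ is bounded.*

**Proof of Lemma 4.** We pass to subsequences freely, and we use Skorokhod's theorem to turn convergence in law into almost sure convergence.

(a) Let $B_n\to B$. In $[-\infty,\infty]^q\times\mathbb R^q$, the pair $(B_nX_n,Z)$ has a limit $(W,Z)$. The vector $W$ satisfies (1) and equals $BZ$ with probability at least $1-\varepsilon$. Replacing its infinite coordinates by $0$ preserves both facts. If $B$ were singular, we would have $\delta(P)\le\varepsilon$.

(b) Let $B_n$ and $B_n'$ be frames showing that $b_n$ is shared. By (a) they have nonsingular limits. Apply Theorem 1, with $S$ fixed along the subsequence. For $k\in S$, let $m_k^n$ and $s_k^n$ be the mean and standard deviation of $(B_nX_n)_k$. Let $x^n$ and $y^n=O_nx^n$ be the standardized $S$-parts of $B_nX_n$ and $B'_nX_n$, with $O_n$ orthogonal.

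We may assume that $(x^n,y^n,O_n,Z,1_{\Omega_n})\to(x,y,O,Z,1_\Omega)$, where $\Pr(\Omega)>1/2$. Both $x$ and $y=Ox$ satisfy (1). By the kurtosis bound, their components have variance one.

By Chebyshev's inequality, the event $\Omega_n\cap\{|x_k^n|\le2\}$ has probability above $1/4$ for large $n$. Together with (A.1) and tightness of $P$, this shows that $s_k^n$ is bounded away from zero and that $m_k^n/s_k^n$ is bounded. Assume that these ratios converge and that $s_k^n$ converges in $(0,\infty]$. Put $J=\{k:s_k^n\to\infty\}$, and define $J'$ in the same way for $B_n'$. It remains to show that $J$ is empty, so suppose that it is not.

On $\Omega$, each $x_k$ with $k\in J$ equals a constant $c_k$. The other $x_k$ are affine functions of $Z$ on $\Omega$, with linearly independent linear parts. As $P$ is smooth,

$$\text{a linear combination of the }x_k\text{ that is constant on }\Omega\text{ involves only indices in }J. \tag{A.5}$$

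The same holds for $y$ and $J'$. Applying this to $y=Ox$ and $x=O^Ty$ shows that $O_{ik}=0$ if exactly one of $i\in J'$, $k\in J$ holds. So $\xi=x_J-c_J$ and $\zeta=O_{J'J}\xi$ both have pairwise independent components, and both vanish on $\Omega$.

Let $p_k=\Pr(\xi_k\ne0)>0$ and $\lambda=\sum_kp_k$, and let $N$ count the nonzero components of $\xi$. Then

$$\frac12>\Pr(N>0)\ge\frac{(EN)^2}{EN^2}\ge\frac\lambda{1+\lambda},$$

so $\lambda<1$. Hence the event $E_k$ that $\xi_k$ is the only nonzero component satisfies

$$\Pr(E_k)\ge p_k(1-\lambda+p_k)>p_k^2. \tag{A.6}$$

The same holds for $\zeta$. By symmetry, assume that $p_j$ is the largest of all the probabilities $\Pr(\xi_k\ne0)$ and $\Pr(\zeta_i\ne0)$. If column $j$ of $O$ had two nonzero entries, $E_j$ would force two components of $\zeta$ to be nonzero. This would give $\Pr(E_j)\le p_j^2$, contrary to (A.6). After a sign change we therefore have $O_{ij}=1$ for some $i$.

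Now write (A.2) for the pair $(x_j^n,y_i^n)$, with $a_n<1$ and $a_n\to1$. We may assume that $w_n\to w=\sum_{k\ne j}v_kx_k$ with $\|v\|=1$. Then $(y_i^n-x_j^n)/\sigma_n\to w$. For $\tau>0$ and $h(u)=\tau\arctan((u-c_j)/\tau)$, (A.2) gives

$$E\big[\{h(y_i^n)-h(x_j^n)\}(y_i^n-x_j^n)\big]=(1-a_n)E\big[y_i^nh(y_i^n)+x_j^nh(x_j^n)\big]\le\pi\tau\sigma_n^2 .$$

Divide by $\sigma_n^2$ and apply Fatou's lemma to get $E[h'(x_j)w^2]\le\pi\tau$. Since $h'\ge0$, $h'(c_j)=1$ and $\tau$ is arbitrary, $w=0$ almost surely on $\{x_j=c_j\}$.

This event contains $\Omega$. By (A.5), $w=\sum_{k\in J\setminus\{j\}}v_k\xi_k$. Choose $k$ with $v_k\ne0$. On $E_k$ we have $x_j=c_j$ and $w\ne0$, while $\Pr(E_k)>0$. This is a contradiction. □

**Proof of Theorem 2(ii).** Let $\mathcal P^\circ=\{P\in\mathcal P:\Sigma_0(P)=I\}$. Let $d(P,Q)$ be the infimum of the Prokhorov distances between $P$ and the translates of $Q$. This is a pseudometric, and the orthogonal group acts continuously by isometries.

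*Step 1: a scale.* Consider pairs $(P,b)$ with $P\in\mathcal P^\circ$ and $b$ a unit vector up to sign. Let $\mathcal C_1$ be the closure of the set of pairs in which $b$ is a shared direction of $P$.

Suppose that laws with kurtosis at most $8q^3$ converge weakly to a non-degenerate law. The Paley–Zygmund inequality, applied to the squared difference of two independent copies, shows that their variances are bounded. So their fourth moments are bounded, their variances converge, and the limit obeys the same kurtosis bound.

By Theorem 1, $\log\operatorname{Var}_P(b^TX)$ is therefore finite and continuous on $\mathcal C_1$. Extend it by Lemma 3 to an invariant function $\log v(P,b)$.

*Step 2: laws with a frame.* Let $\mathcal C_2$ be the set of $P\in\mathcal P^\circ$ that have a frame. For a frame $B$ with rows $b_1,\dots,b_q$, put

$$W(P)=B^{-1}\operatorname{diag}\{v(P,b_1),\dots,v(P,b_q)\}B^{-T}.$$

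This does not depend on the frame. Indeed, by Theorem 1 the matrix $B'B^{-1}$ linking two frames is block diagonal after reordering. Outside $S$ the rows of the two frames agree up to sign. On $S$ the values of $v$ are variances, so the two diagonal blocks are the covariance matrices of $(BX)_S$ and $(B'X)_S$, which transform as required.

Let $P_n\in\mathcal C_2$ converge to $P\in\mathcal P^\circ$, and let $B$ be a limit point of their frames. Then $BP$ satisfies (1), and $B$ is nonsingular by Lemma 1. Hence $\mathcal C_2$ is closed and $W$ is continuous. Since $W(OP)=OW(P)O^T$, Lemma 3 extends $\log W$ to an equivariant map $G$ from $\mathcal P^\circ$ into the symmetric matrices.

*Step 3: the functional.* For $P\in\mathcal P$ put $P^\circ=\Sigma_0(P)^{-1/2}P$ and

$$V_*(P)=\Sigma_0(P)^{1/2}\exp\{G(P^\circ)\}\,\Sigma_0(P)^{1/2}.$$

This map is weakly continuous. It is affine equivariant because an affine transformation of $P$ changes $P^\circ$ only by an orthogonal map and a translation. If $P$ satisfies (1), normalizing the rows of $\Sigma_0(P)^{1/2}$ gives a frame of $P^\circ$, so $V_*(P)$ is diagonal. At a normal law every direction is shared, so $V_*$ is the covariance matrix.

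*Step 4: breakdown.* Let $P$ be smooth and $\varepsilon<\min\{1/2,\delta(P)\}$. Suppose that $d_{TV}(Q_n,P)\le\varepsilon$ and $\|\log V_*(Q_n)\|\to\infty$. By Proposition 1 we may assume that $\Sigma_0(Q_n)$ converges in $PDS(q)$. After a linear transformation, which does not change $\delta(P)$, the limit is $I$. Then $Q_n^\circ$ is $\varepsilon$-close to $P$ and $\|G(Q_n^\circ)\|\to\infty$.

By Strassen's coupling theorem, $\varepsilon$-closeness is preserved under changes that tend to zero in $d$. Lemma 3 thus gives an $\varepsilon$-close sequence $P_n\in\mathcal C_2$ with $\|\log W(P_n)\|\to\infty$. By Lemma 4(a), $|\log v(P_n,b_n)|\to\infty$ for some rows $b_n$ of their frames.

A second application of Lemma 3 gives pairs $(P_n',b_n')\in\mathcal C_1$ with $P'_n$ $\varepsilon$-close to $P$ and with unbounded log-variances. By continuity on $\mathcal C_1$, we may take $b_n'$ to be a shared direction of $P_n'$. This contradicts Lemma 4(b). □

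**Proof of Theorem 3.** Let every $\mu_i$ be the standard normal law. All densities and expectations below refer to this law and its products. The *kernel* of an exchangeable finite measure on $\mathbb R^q$ is the density of its bivariate marginal. Write $k\equiv k'$ if $k-k'$ has the form $b(x)+b(y)$ with $b$ integrable.

We will add exchangeable measures of small total mass $\omega$ to $N(0,R_r)$ so that the resulting kernel is $\equiv0$. Lemma 2 then proves the theorem with $\varepsilon=\omega$. We use four kinds of measures. Throughout, $c\ge0$.

(M1) If $|g-Eg|\le B$, we can produce a kernel $\equiv c\,g\otimes g$ with mass $cB^2$. To do so, average the two product densities $\prod_i\{1\pm(g(x_i)-Eg)/B\}$ and rescale.

(M2) If $0\le g\le B$, $Eg\le b\le B$ and $qb\ge2B$, we can produce a kernel $\equiv-c\,g\otimes g$ with mass at most $4cqbB$. Let $k=\lfloor qb/(2B)\rfloor$. Put $\theta_i=1/b$ on a uniformly random set of $k$ indices, and $\theta_i=-k/\{b(q-k)\}\geq-1/B$ elsewhere. The mean of $\prod_i\{1+\theta_i(g(x_i)-Eg)\}$ over this random set is a probability density with kernel $\equiv E[\theta_1\theta_2]\,g\otimes g$. Since $\sum_i\theta_i=0$, we have $E[\theta_1\theta_2]=-E\theta_1^2/(q-1)\le-1/(4qbB)$.

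(M3) If $a\ge0$ and $f$ is a probability density, then $\sum_ia(x_i)\prod_{j\ne i}f(x_j)$ has mass $qEa$ and kernel $a\otimes f+f\otimes a+(q-2)(Ea)f\otimes f$.

(M4) If $D\ge0$ is symmetric, then $\sum_{i<j}D(x_i,x_j)$ has mass $\binom q2ED$ and kernel $\equiv D$.

Let $q$ be large and $t=\sqrt{2\log q}$, so that the normal density satisfies $\varphi(t)=1/(q\sqrt{2\pi})$. All estimates below are uniform in $r$. The kernel of $N(0,R_r)$ is

$$L(x,y)=\frac1{\sqrt{1-r^2}}\exp\Big\{-\frac{2rxy+r^2(x^2+y^2)}{2(1-r^2)}\Big\}.$$

By Taylor's theorem in $r$, it differs from $1-rxy+\frac12r^2(x^2-1)(y^2-1)$ by $O(r^3)(e^{x^2/4}+e^{y^2/4})$. With $g(x)=\min(x^2,2t^2)$ we also have

$$0\le x^2y^2-g(x)g(y)\le x^41_{\{x^2>2t^2\}}+y^41_{\{y^2>2t^2\}},$$

and the right side has expectation $O(1/q)$. Both error bounds are of the form $b(x)+b(y)$. Subtracting them gives

$$L\equiv-rxy+\tfrac12r^2g\otimes g-D_0,\qquad D_0\ge0,\quad ED_0=O(q^{-3}).$$

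*The quadratic term.* Put $g_0(x)=\min(x^2,t)$ and $g_1=g-g_0$. Then

$$-\tfrac12g\otimes g=-g_0\otimes g_0-g_1\otimes g_1+\tfrac12(g_0-g_1)\otimes(g_0-g_1).$$

Use (M2) for $g_0$ with $(b,B)=(1,t)$. Use it for $g_1$ with $(b,B)=(1/t,2t^2)$, which is allowed because $g_1(x)\le x^4/(4t)$. Use (M1) for the last term. This cancels $\frac12r^2g\otimes g$ with mass $O(r^2qt+r^2t^4)=O(t/q)$.

*The linear term.* Write $x=\ell(x)+e(x)$, where $\ell(x)=\max(-t,\min(t,x))$. Apply (M3) twice, with $a=rt(\pm x-t)_+$ and $f=1\pm\ell/t$. As $E(x-t)_+\le\varphi(t)$, the total mass is $O(t/q)$. The total kernel is

$$\equiv r(e\otimes\ell+\ell\otimes e)+r'\ell\otimes\ell,\qquad r'=2(q-2)r\,E(x-t)_+/t\le r.$$

Add $(r-r')\ell\otimes\ell$ by (M1), with mass at most $rt^2$. Of the term $-rxy$, only $-r\,e\otimes e$ now remains.

*The tails.* Let $\chi=1_{\{|x|>t\}}$ and $p=E\chi$. Both $p$ and $Ee^2$ are $o(1/q)$. Apply (M3) with $a=r(1+e^2)\chi$ and $f=(1-\chi)/(1-p)$. The mass is $qEa=o(r)$. The sum of this kernel and $-r\,e\otimes e$ is $\equiv-D_1$, where

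$$D_1=r\,e\otimes e+\frac{a\otimes\chi+\chi\otimes a}{1-p}-\frac{(q-2)Ea}{(1-p)^2}\,\chi\otimes\chi .$$

This function vanishes unless $|x|,|y|>t$, and there it is at least $2r-o(r)$. So $D_1\ge0$, and $ED_1=O(q^{-3})$.

Finally apply (M4) to $D_0+D_1$, with mass $O(1/q)$. The kernel is now $\equiv0$, and $\omega\le rt^2+O(t/q)$, as required. All the measures used have densities and finite moments of all orders. □

**Proof of Theorem 4.** For the upper bound, let $r\uparrow1/(q-1)$ in Theorem 3. The laws $R_r^{-1/2}Q$ are gross-error contaminations of $N(0,I_q)$, and argument (A.4) applies with $B_n=R_r^{1/2}$. This proves the upper bound for both breakdown points.

By Theorem 2(ii), it remains to bound $\delta(N(0,I_q))$ from below. So let $P=N(0,R)$ for a singular correlation matrix $R=(r_{ij})$, let $Q$ satisfy (1), and let $d_{TV}(P,Q)\le\varepsilon\le1/2$. With $s_i=\operatorname{sign}x_i$,

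$$\tfrac2\pi|\arcsin r_{ij}|=|E_Ps_is_j|\le|E_Qs_i\,E_Qs_j|+2\varepsilon\le4\varepsilon^2+2\varepsilon .$$

Hence

$$|r_{ij}|\le2\pi\varepsilon\qquad(i\ne j). \tag{A.7}$$

Since $R$ is singular, some $|r_{ij}|$ is at least $1/(q-1)$. This proves the bound for fixed $q$.

Now fix $0<\theta<1$, and suppose that such $P$ and $Q$ exist with $\varepsilon=2\theta\log q/q$ for arbitrarily large $q$. Choose $\theta<\gamma<\beta<1$ and $\eta\in(0,1)$ with $(1+15\eta)\theta<\gamma$. Put

$$t=\sqrt{2\gamma\log q},\qquad p=P(x_1>t)=q^{-\gamma+o(1)},\qquad m=\lceil q^\beta\rceil .$$

Let $E_i^\pm=\{\pm x_i>t\}$ and $T_i=\{|x_i|>t\}$. Write $Q=P-\varepsilon P_-+\varepsilon P_+$, where $P_\pm$ are probability measures and $\varepsilon P_-\le P$. Denote the corresponding expectations by $E_\pm$.

*Step 1: concentration.* By (A.7), $R\le\Lambda I$ with $\Lambda=1+2\pi\varepsilon q=O(\log q)$. The Gaussian Hölder inequality (Chen et al. 2015, Theorem 1) states that, when $R\le\Lambda I$,

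$$E_P\prod_if_i(x_i)\le\prod_i\{E_Pf_i(x_i)^\Lambda\}^{1/\Lambda}\quad\text{for all measurable }f_i\ge0 .$$

Take $m$ events of the form $E_i^\pm$ or $T_i$ with distinct indices, and let $N$ count those that occur. Chernoff's argument, applied to $E_Pe^{\pm\lambda N/\Lambda}$, gives

$$P(|N-E_PN|>\eta E_PN)\le2\exp\{-\eta^2mp/(3\Lambda)\}. \tag{A.8}$$

This decays faster than any power of $q$. Since $P_-\le P/\varepsilon$, so does the $P_-$-probability of the same event.

*Step 2: the removed mass.* For large $q$, all but fewer than $m$ indices $i$ satisfy

$$P_-(E_i^\sigma)\le(1+2\eta)p\quad\text{for both signs }\sigma. \tag{A.9}$$

Otherwise, $m$ offending events would have $E_-N>(1+2\eta)mp$, contrary to Step 1.

If $i$ satisfies (A.9) and $N$ counts $m$ events $E_j^{\sigma_j}$, then Step 1 gives

$$E_-[1_{E_i^\sigma}N]\le\{(1+\eta)(1+2\eta)+o(1)\}mp^2 .$$

So for each such $i$, all but fewer than $2m$ indices $j\neq i$ satisfy

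$$P_-(E_i^\sigma\cap E_j^{\sigma'})\le(1+6\eta)p^2\quad\text{for all signs }\sigma,\sigma'. \tag{A.10}$$

*Step 3: the tails of $Q$.* Fix any $m$ indices. With sums running over them, put

$$g_i=1_{T_i}-2p,\qquad U=\sum_ig_i,\qquad F=\sum_{i\ne j}g_ig_j,\qquad n_0=2mp.$$

The $g_i$ are the same even function of different coordinates, so their Hermite expansions give $E_PF\ge0$. By (1), $E_QF\le(E_QU)^2$. Since $E_PU=0$, it follows that

$$E_+F-E_-F\le\varepsilon(E_+U-E_-U)^2 .$$

By Step 1, $E_-F\le E_-U^2\le2\eta^2n_0^2$ for large $q$. Also $F=U^2-\sum_ig_i^2\ge U^2-U-2n_0$. With $u=E_+U$ we obtain

$$u^2-u-2n_0-2\eta^2n_0^2\le\varepsilon(|u|+2\eta n_0)^2 .$$

As $n_0\to\infty$ and $\varepsilon\to0$, this forces $|u|\le2\eta n_0$ for large $q$. Hence $E_QU=\varepsilon(u-E_-U)\le4\eta\varepsilon n_0$. The indices were arbitrary, so all but fewer than $m$ indices satisfy

$$Q(T_i)\le2p(1+4\eta\varepsilon). \tag{A.11}$$

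*Step 4: a contradiction.* Call an ordered pair $i\ne j$ good if it satisfies (A.10) and both indices satisfy (A.11). Only $O(mq)$ pairs are not good. By (A.7), they contribute $O(mq\varepsilon^2)=o(1)$ to $\sum_{i\ne j}r_{ij}^2$. This sum is at least $1$, because $R-I$ has the eigenvalue $-1$. So some good pair has $r:=|r_{ij}|\ge(1-o(1))/q$. Let $\sigma$ be the sign of $r_{ij}$.

For a standard normal pair with correlation $s\ge0$, the derivative in $s$ of the probability that both variables exceed $t$ is their joint density at $(t,t)$ (Plackett 1954). This density is at least $\varphi(t)^2\ge t^2p^2$. Hence the events $E_i^+\cap E_j^\sigma$ and $E_i^-\cap E_j^{-\sigma}$ have $P$-probability at least $p^2(1+rt^2)$. By (A.10), each has $Q$-probability at least

$$p^2\{1+rt^2-(1+6\eta)\varepsilon\}.$$

On the other hand, by (1) and (A.11), the geometric mean of these two $Q$-probabilities is

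$$\{Q(E_i^+)Q(E_i^-)Q(E_j^+)Q(E_j^-)\}^{1/2}\le\tfrac14Q(T_i)Q(T_j)\le p^2(1+9\eta\varepsilon).$$

Thus $rt^2\le(1+15\eta)\varepsilon$. Letting $q\to\infty$ gives $\gamma\le(1+15\eta)\theta$, contrary to the choice of $\eta$. Since $\theta<1$ was arbitrary, the theorem follows. □
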